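# Nonlinear Causal Prediction via Score Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Extrapolation (REx) searches for the causal mechanism of a target by equalizing risks across training domains. Its original guarantees require either a linear model or all possible interventions, and it can fail even when each effect of the target has been randomized in some domain. We show that a change of loss gives a sharp nonlinear theory. We study acyclic causal models with positive densities, observed through an unknown injective map, with one domain designated as a reference. Interventions have unknown targets and must be *admissible*. This allows randomizing any set of inputs, arbitrary changes to mechanisms that do not read the target, and changes of symmetric additive noise.

For a real target with smooth, square-integrable scores, we apply REx to reweighted score-matching risks. The resulting problem is convex. We compute its error exactly and prove that no method has a smaller worst-case error, even by a constant factor. The reference and one randomization per child of the target give exact recovery, without linearity, homoskedasticity or faithfulness. For classification, when interventions rescale log-likelihood ratios and the causal odds have finite moments, we characterize the intervention designs that identify the mechanism.

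## 1 Introduction

A diagnostic model may learn to read the treatment a patient received, which is an effect of the disease, and then fail at a hospital that treats patients differently. Predicting from the **causal mechanism** $f_Y$ of the target $Y$ avoids such failures. The difficulty is that the input $X$ entangles causes with effects, and we are not told how the training domains differ.

Krueger et al. (2021) proposed **Risk Extrapolation (REx)** for this problem: among predictors with the same risk in every training domain, choose the best. They prove that REx finds $f_Y$ in a linear model given three interventions per variable, and in a general homoskedastic model given all interventions. This leaves open the case of nonlinear mechanisms, entangled inputs and finitely many domains. They also ask when an affine combination of risks is convex and what its negative probabilities do, and they report that REx fails when the noise in $Y$ varies across domains.

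With an ordinary loss, there is a real obstacle. In Section 4.1 every effect of $Y$ is randomized in some domain, yet a purely spurious feature has exactly the same joint law with $Y$ in all domains. No test of invariance can reject it.

We keep the REx principle and change the quantity being extrapolated. Mechanisms multiply, so their contributions to the **label score** $\partial_y\log P(y\mid x)$ add. The contribution of $f_Y$ is orthogonal to those of the effects, and neither fact depends on how the variables are mixed into $X$. We call the resulting method **Score REx (S-REx)**.

Throughout, we assume positive densities, injective mixing and a known reference domain. Our contributions are:

1. **An exact error formula.** For a real target with regular scores, and admissible interventions, S-REx is convex and misses the causal score by an explicit amount $\delta$ (Theorem 1).
2. **Optimality among all methods.** Over models in which the scores of the effects have the same Gram matrix, every method has worst-case error at least $\delta$ (Theorem 2).
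3. **Sharp domain counts.** Suppose interventions cut or rescale the dependence of the $c$ children on $Y$. We characterize the designs that allow recovery in every model. For generic designs, $c+1$ domains are necessary and sufficient, however weak the shifts (Corollary 1).
4. **Extensions.** We allow the noise level of $Y$ to change by tempering (Theorem 3). Under a moment condition, the same designs are necessary and sufficient for classification (Theorem 4).

| Guarantee | Mechanisms | Mixing | Domains |
|---|---|---|---|
| REx, Theorem 1 | linear | none | three interventions per variable |
| REx, Theorem 2 | homoskedastic | none | all interventions |
| von Kügelgen et al. (2023); Varıcı et al. (2024a) | nonparametric | diffeomorphism | two randomizations per latent variable |
| S-REx | nonparametric | injective | reference and one randomization per child of $Y$, or any spanning design |

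*Table 1: Sufficient conditions for recovering $f_Y$, omitting regularity assumptions. The third row recovers the whole latent model.*

## 2 Background & Related work

### 2.1 Robust optimization and REx

Given risks $\mathcal R_1,\dots,\mathcal R_m$, Krueger et al. (2021) define

$$
\mathcal R_{\text{MM-REx}}=\sup_{\lambda\in\Lambda}\sum_e\lambda_e\mathcal R_e,\qquad
\mathcal R_{\text{V-REx}}=\sum_e\mathcal R_e+\beta\,\mathrm{Var}(\mathcal R_1,\dots,\mathcal R_m),
$$

where $\Lambda=\{\lambda:\sum_e\lambda_e=1,\ \lambda_e\ge\lambda_{\min}\}$. We call weights that sum to one **affine**. The choice $\lambda_{\min}=0$ gives group distributionally robust optimization (Sagawa et al., 2020). A predictor **satisfies REx** if it has minimal risk among those with equal risks. This is the case $\lambda_{\min}=-\infty$.

Eastwood et al. (2022) give further conditions under which equal risks identify the causal predictor. Wang et al. (2024) prove identification and global convergence for the nonconvex minimax objective, in linear models with additive interventions.

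### 2.2 Invariance and causality

**Definitions.** A **structural causal model (SCM)** assigns each variable a **mechanism**, which we describe by its conditional density given its parents in an acyclic graph. The graph need not be minimal. An **intervention** replaces some mechanisms. A **randomization** replaces a mechanism by an independent draw from a positive density.

Invariant Causal Prediction (Peters et al., 2016) and its nonparametric successors (Heinze-Deml et al., 2018; Gu et al., 2024) select among observed variables. Invariant Risk Minimization (Arjovsky et al., 2019) allows mixing, but its guarantee is linear. Rosenfeld et al. (2021) construct nonlinear predictors that nearly optimize such objectives and fail at test time. Lu et al. (2021) obtain nonlinear guarantees for exponential-family latents. Yang et al. (2026) identify the causal function from one domain, assuming homoskedastic additive noise that is uncorrelated with every predictor passing their invariance test.

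### 2.3 Causal representation learning

One could first recover all the latent variables. Nonparametric results do this from two single-variable randomizations per latent (von Kügelgen et al., 2023; Varıcı et al., 2024a). Results for multi-variable interventions use linear mixing (Varıcı et al., 2024b), restricted noise models (Ng et al., 2025), or paired observations of the same unit (Cao et al., 2026). We recover only $f_Y$. Our latents may be discrete or high-dimensional, and only the children of $Y$ need to be intervened on.

### 2.4 Ideas we build on

Varıcı et al. (2024b) combine score differences across domains to isolate mechanisms. Their scores are gradients in $x$, while ours are derivatives in $y$. Bravo-Hermsdorff et al. (2023) express unseen interventional distributions as products of powers of observed ones, given the factorization and the interventions. Here the exponents must be found from data.

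Our loss is weighted score matching (Hyvärinen, 2005, 2007; Yu et al., 2019). The orthogonality we use underlies the chain rule for Fisher information (see Zamir, 1998). Our lower bound uses the familiar rotational ambiguity of Gaussian latents.

## 3 Score Extrapolation

Our first assumption describes the data.

1. **Latent causal model.** Each domain $e\in\{1,\dots,m\}$ is an SCM over $(Y,Z_1,\dots,Z_d)$. Each $Z_j$ takes values in a standard Borel space, and its mechanism $p_{e,j}$ is a strictly positive density with respect to a fixed $\sigma$-finite measure. The mechanism $f_Y>0$ is the same in all domains. We observe $Y$ and $X=g(Z)$, where $g$ is an unknown Borel injection shared by all domains.

Domain 1 is the **reference**, for instance the control group of an experiment. We write $\mathrm{Ch}$ for the children of $Y$ in its graph, $c=|\mathrm{Ch}|$, and $\mathrm{ND}$ for the non-descendants of $Y$. The learner knows none of these. Since $g$ is injective, we identify functions of $z$ with functions of $x$. Norms and inner products of functions are those of $L^2(P_1)$.

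Until Section 3.5 we also assume:

2. **Regular scores.** $Y$ is real, with Lebesgue base measure, and all mechanisms are continuously differentiable in $y$. The functions $\psi^*=\partial_y\log f_Y$ and $s_{e,j}=\partial_y\log p_{e,j}$ lie in $L^2(P_1)$.

The **causal score** $\psi^*$ determines $f_Y$ by integration and normalization. We measure the error of a candidate $\psi$ by $\|\psi-\psi^*\|^2$.

**Probabilities vs. scores.** The Bayes predictor of domain $e$ has score

$$
\psi_e(x,y)=\partial_y\log P_e(y\mid x)=\psi^*+\sum_j s_{e,j}. \tag{1}
$$

An affine combination of these is the score of $\prod_eP_e(y\mid x)^{\lambda_e}$. This product is positive whatever the signs of the weights, so negative probabilities do not arise.

**Covariate shift.** A mechanism that does not read $Y$ contributes nothing to (1). It may therefore change arbitrarily.

### 3.1 Methods of Score Extrapolation

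We first remove the part of each domain's shift that depends only on the label:

$$
\bar\psi_e=\psi_e-\mathbb E_1[\psi_e-\psi_1\mid Y].
$$

S-REx is REx over all $\psi\in L^2(P_1)$, applied to the risks

$$
\mathcal R_e(\psi)=\mathbb E_1\big[\psi^2-2\psi\bar\psi_e\big]. \tag{2}
$$

These depend only on the training distributions. To interpret them, suppose $\bar\psi_e=\psi_e$ and let $r_e=dP_1/dP_e$. When integration by parts is valid, (2) equals $\mathbb E_e[r_e\psi^2+2\partial_y(r_e\psi)]$, the weighted score-matching risk of domain $e$.

Multiplying an ordinary loss by $r_e$ would erase the difference between the domains. In score matching it leaves the minimizer $\psi_e$ unchanged and gives all risks the same quadratic term. Every affine combination of them is then convex.

### 3.2 Theoretical Conditions for S-REx to Perform Causal Discovery

Our last assumption restricts the interventions.

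3. **Admissibility.** For all $e$ and $j$, $\mathbb E_1[s_{e,j}\mid Y,\mathrm{ND}]$ is a function of $Y$ alone.

We call $p_{e,j}$ **centered** if this conditional expectation is zero.

**Lemma 1.** *Under Assumptions 1 and 2, the following choices of $p_{e,j}$ are admissible, and the first three are centered. Here $W$ denotes the parents of $Z_j$ other than $Y$.*

1. *The reference mechanism.*
2. *Any mechanism that does not read $Y$, such as a randomization.*
3. *For a child $Z_j=h(Y,W)+N_j$ in $\mathbb R^k$, with $h$ continuously differentiable in $y$: any change from one symmetric $C^1$ noise density to another. Both may depend on $W$.*
4. *For a child $Z_j=h(W)+U_j$ in $\mathbb R^k$, where $U_j$ is generated from $Y$ and independent noise: any change in the law of $U_j$ given $Y$. Likewise, any change in $p(z_j\mid y)$ for a child whose only parent is $Y$.*

A domain may combine these changes on any number of variables. Section 4.2 shows that Assumption 3 cannot be dropped.

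Define the **spurious scores**, their Gram matrix, and the **extrapolation gap** by

$$
\xi_e=\bar\psi_e-\psi^*,\qquad G_{ee'}=\langle\xi_e,\xi_{e'}\rangle,\qquad \delta(G)=\min_{\lambda\text{ affine}}\lambda^\top G\lambda .
$$

Write $\bar\psi_\lambda=\sum_e\lambda_e\bar\psi_e$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and use the risks (2).*

*(a) Exactly one $\hat\psi\in L^2(P_1)$ satisfies REx. It is the affine combination $\bar\psi_\lambda$ of smallest norm, and*

$$
\|\hat\psi-\psi^*\|^2=\delta(G).
$$

*(b) For every finite $\lambda_{\min}\le 1/m$, the MM-REx objective is strongly convex. Its minimizer has error $\delta_\Lambda=\min_{\lambda\in\Lambda}\lambda^\top G\lambda$.*

*(c) For every $\beta>0$, the V-REx objective is strongly convex. Its minimizer has error at most $\min_{\lambda\text{ affine}}\{\lambda^\top G\lambda+\frac{m^2}{4\beta}\|\lambda\|_2^2\}$.*

**Proof Sketch.** The minimax problem is dual to minimizing $\|\bar\psi_\lambda\|^2$. Admissibility makes $\psi^*$ orthogonal to each $\xi_e$. This observable quantity is therefore a constant plus the unobservable error $\|\bar\psi_\lambda-\psi^*\|^2$. Complete proofs of all results are in the appendix.

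Thus S-REx amounts to fitting one predictor per domain and solving a least-squares problem in $m$ weights. One might expect a more elaborate use of the training distributions to do better. In the worst case it cannot. A **method** is any rule that maps $(P_1,\dots,P_m)$ to a function $\psi$.

**Theorem 2.** *For a positive semidefinite $m\times m$ matrix $G$, let $\mathcal M(G)$ be the class of models that satisfy Assumptions 1–3 and have Gram matrix $G$. Then*

$$
\inf_{\text{methods}}\ \sup_{\mathcal M(G)}\ \|\psi-\psi^*\|^2=\delta(G),
$$

*and S-REx attains this value without knowing $G$. The lower bound holds even if the method is told every latent mechanism in every domain, and that $g$ is an orthogonal linear map.*

**Proof Sketch.** We build Gaussian latents for which a reflection preserves every training distribution but moves the causal score. The squared displacement can be made arbitrarily close to $4\delta(G)$.

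**Remark.** This is a worst-case statement, and extra structure can help in particular models. For example, mean shifts in a linear Gaussian model do not reduce $\delta$, although linear methods can exploit them.

S-REx is also stable under estimation error.

**Proposition 1.** *Suppose Assumptions 1–3 hold. Fix a finite $\lambda_{\min}\le0$ and let $L=1+2m|\lambda_{\min}|$. Suppose estimates satisfy $\|\tilde\psi_e-\bar\psi_e\|\le\eta$ and $|\tilde\psi_e|\le B$. Let $\hat\lambda\in\Lambda$ minimize the mean square of $\tilde\psi_\lambda=\sum_e\lambda_e\tilde\psi_e$ on $n$ fresh reference samples. With probability at least $1-\zeta$,*

$$
\|\tilde\psi_{\hat\lambda}-\psi^*\|\le\sqrt{\delta_\Lambda+2L^2\epsilon}+L\eta,\qquad
\epsilon=\eta(2B+\eta)+B^2\sqrt{\tfrac{2\log(2m^2/\zeta)}{n}} .
$$

The accuracy $\eta$ is measured in the reference domain. Transferring a squared error from $P_e$ to $P_1$ costs at most a factor $\sup dP_1/dP_e$, which involves only the mechanisms changed in domain $e$.

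### 3.3 How many domains are needed?

Call the interventions **proportional** if no mechanism outside $\mathrm{Ch}$ reads $Y$ in any domain and, for each $j\in\mathrm{Ch}$, there are numbers $\kappa_{ej}$ such that

$$
\log p_{e,j}-\kappa_{ej}\log p_{1,j}\quad\text{does not depend on }y. \tag{3}
$$

An untouched child has $\kappa=1$ and a randomized child has $\kappa=0$. Multiplying the variance of additive Gaussian noise by $v$ gives $\kappa=1/v$.

The **design** is the matrix $K=(\kappa_{ej})\in\mathbb R^{m\times c}$, whose first row is all ones. The learner does not know it. We call $K$ **spanning** if $K^\top\lambda=0$ for some affine $\lambda$. Let $I_j=\|s_{1,j}\|^2$. The sum $I=\sum_jI_j$ is the error of the reference domain's Bayes predictor.

**Corollary 1.** *Under Assumptions 1 and 2, proportional interventions are centered, and*

$$
\delta=\min_{\lambda\text{ affine}}\sum_{j\in\mathrm{Ch}}I_j\,(K^\top\lambda)_j^2 .
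$$

*(a) If $K$ is spanning, the weights chosen by S-REx satisfy $f_Y(y\mid x)\propto\prod_eP_e(y\mid x)^{\lambda_e}$ for almost every $x$. Otherwise no method recovers $f_Y$ in all models with design $K$.*

*(b) The reference together with one single-variable randomization per child is spanning, and MM-REx is exact once $\lambda_{\min}\le1-c$. If all $I_j$ are equal, nonnegative weights leave error $(1-1/c)^2I$.*

*(c) For Lebesgue-almost every choice of its last $m-1$ rows, $K$ is spanning if and only if $m\ge c+1$.*

*(d) Suppose each non-reference domain randomizes each $Z_j$ independently with probability $\pi\in(0,1)$, and let $r=\max(\pi,1-\pi)$. Then*

$$
\mathbb E\,\delta\le\frac{1-\pi}{1-\pi+(m-1)\pi}\,I,\qquad \Pr(\delta>0)\le\frac{r^{m-c}}{1-r}.
$$

Part (b) shows that negative weights are essential. Part (c) includes designs arbitrarily close to the all-ones matrix, so arbitrarily weak shifts suffice at the population level. In part (d), the fraction of the error that is removed does not depend on the number of variables.

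### 3.4 Heteroskedasticity

The results above already let the noise in $Y$ depend on its parents. We now let it depend on the domain too. Call $f_Y$ **tempered** if domain $e$ uses a mechanism proportional to $f_Y^{\alpha_e}$, with unknown $\alpha_e>0$ and $\alpha_1=1$. This covers rescaling Gaussian or Laplace noise.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, except that $f_Y$ is tempered. Suppose all $p_{e,j}$ are centered and $\mathbb E_1Y^2<\infty$. Then $\alpha_e=-\mathbb E_1[Y\psi_e]$. If we redefine $\bar\psi_e=\psi_e/\alpha_e$, and define $\xi_e$ and $G$ accordingly, then Theorem 1 holds. So does Theorem 2, over the class of such models with any given $\alpha$ and $G$.*

Krueger et al. tried subtracting a baseline from each risk, without success. For score risks, rescaling the target $\psi_e$ works.

### 3.5 Classification

A discrete label has no derivative, so we replace scores by log-odds. These still add, but the orthogonality is lost. For affine $\lambda$ let $f_\lambda(y\mid x)\propto\prod_eP_e(y\mid x)^{\lambda_e}$. We measure the confidence of a predictor by

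$$
M_t(f)=\sum_{y\ne y'}\log\mathbb E_1\!\left[\Big(\frac{f(y\mid X)}{f(y'\mid X)}\Big)^{t}\,\Big|\,Y=y\right],\qquad t>0.
$$

The map $\lambda\mapsto M_t(f_\lambda)$ is convex, since log-odds are linear in $\lambda$. The causal mechanism is the least confident of these predictors, in the following sense.

**Theorem 4.** *Suppose $Y$ takes finitely many values, Assumption 1 holds, the interventions are proportional, and $M_t(f_Y)<\infty$ for all $t>0$.*

*(a) If $K$ is spanning, then $f_Y$ is one of the $f_\lambda$. Every $f_\lambda$ that is not almost everywhere equal to $f_Y$ has $M_t(f_\lambda)>M_t(f_Y)$ for all sufficiently large $t$. Hence $f_Y$ is identified without knowledge of $K$.*

*(b) Suppose also that $c\ge1$ and that, for some $\gamma>0$, the total variation distance between $p_{1,j}(\cdot\mid y,w)$ and $p_{1,j}(\cdot\mid y',w)$ lies in $[\gamma,1-\gamma]$ for all $j\in\mathrm{Ch}$, $y\neq y'$ and $w$. If $\lambda_t$ minimizes $M_t(f_\lambda)$ to within 1, then $\|K^\top\lambda_t\|_1\le c/(\gamma^3t)$. In particular, $f_{\lambda_t}\to f_Y$ pointwise as $t\to\infty$.*

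*(c) If $K$ is not spanning, there are two binary-label models with design $K$ that meet all the other assumptions, have identical training distributions, and have different causal mechanisms.*

**Proof Sketch.** The odds of $f_\lambda$ are the causal odds times a power of each child's likelihood ratio. Each such factor has conditional mean at least one unless its exponent lies in $(-1,0)$. Raising the odds to a large power moves every nonzero exponent out of that interval.

## 4 Examples

The following examples are exact calculations.

### 4.1 Colored MNIST with three patches

Let the shape $S\in\{\pm1\}$ be uniform, and let $Y=S$ with probability $3/4$. Three color patches $Z_1,Z_2,Z_3\in\{\pm1\}$ are independent given $Y$, each with mean $\rho Y$, where $\rho=0.8$. The input also contains independent noise $V\sim\mathrm{Unif}[0,1]$. There are four domains: the reference, and one that randomizes each patch. Define

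$$
\varphi(z)=\frac{\rho^2(z_1+z_2+z_3)-z_1z_2z_3}{1+\rho^2}\in[-1,1].
$$

Let $\Phi=1$ if $V\le(1+\varphi(Z))/2$, and $\Phi=-1$ otherwise. If the two patches other than $j$ are untouched, then

$$
\mathbb E[\Phi\mid S,Y,Z_j]=\frac{\rho^2(Z_j+2\rho Y)-\rho^2Z_j}{1+\rho^2}=\frac{2\rho^3}{1+\rho^2}\,Y .
$$

So $(S,\Phi,Y)$ has the same law in all four domains. The spurious feature $\Phi$ is about 81% accurate, while shape is 75% accurate.

The predictor $P(Y\mid S,\Phi)$ is therefore exactly invariant, and it beats $f_Y$ under every strictly proper loss with finite risks. With any such loss, $f_Y$ does not satisfy REx. But the design is spanning, so Theorem 4 recovers $f_Y\propto P_2P_3P_4/P_1^2$, where the factors are the conditionals of $Y$ given $X$.

### 4.2 Toy Structural Equation Models

**Invariant residuals.** Let $Y=Z_0+N_Y$, where $Z_0$ and $N_Y$ are independent standard normals. Let $Z_j=Y+N_j$ for $1\le j\le c$, with independent $N_j\sim\mathcal N(0,3)$. For each $j$, one domain replaces $Z_j$ by an independent standard normal. The predictor $\frac1c\sum_{j\ge1}Z_j$ has residual law $\mathcal N(0,3/c)$ in all $c+1$ domains. For $c\ge4$, squared-loss REx thus prefers it to the causal predictor. S-REx is exact by Corollary 1(b).

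**Changing noise in the target.** Krueger et al. analyze the scalar Gaussian chain $X_1\to Y\to X_2$. They show that REx returns the anticausal model when only the noise variance $\sigma_Y^2$ changes. With Theorem 3, $\xi_e=(\kappa_e/\alpha_e)\,s_{1,2}$, where $\kappa_e$ is the multiplier of $X_2$. So any two domains with different ratios $\sigma_Y^2/\sigma_2^2$ give $\delta=0$.

**Admissibility cannot be dropped.** Let $Y\sim\mathcal N(0,1)$ and $X=Z=Y\mathbf 1+N\in\mathbb R^3$, with independent $N\sim\mathcal N(0,\Sigma_e)$. Let $\Sigma_1$ be the identity. Each of three further domains gives a different pair of noise coordinates correlation $1/2$. Then

$$
\bar\psi_e=\psi_e=-y+(\Sigma_e^{-1}\mathbf 1)\cdot(z-y\mathbf 1).
$$

The vectors $\Sigma_e^{-1}\mathbf 1$ are $(1,1,1)$ and the permutations of $(\frac23,\frac23,1)$, which affinely span $\mathbb R^3$. So for each $i$, the score $-y+(z_i-y)$ of $P(y\mid z_i)$ is an affine combination of the $\bar\psi_e$.

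The law of $(Z_i,Y)$ is the same in all domains. The data therefore fit an SCM in which $Z_i$ causes $Y$, and only the joint mechanism of the other two coordinates changes. This gives three models with identical data, $\delta=0$, and different causal mechanisms.

### 4.3 The Gaussian latent model

In the model of Rosenfeld et al. (2021), $Y=\pm1$, the invariant features are Gaussian given $Y$, and the spurious features are $\mathcal N(Y\mu_e,\sigma_e^2\,\mathrm{Id})$ in $\mathbb R^c$. Suppose $\mu_1\ne0$, and rotate so that none of its coordinates vanishes. Then (3) holds with $\kappa_{ej}=(\mu_{ej}/\sigma_e^2)/(\mu_{1j}/\sigma_1^2)$.

Theorem 4 identifies the optimal invariant predictor whenever $0$ lies in the affine hull of the vectors $\mu_e/\sigma_e^2$. Generically, $c+1$ domains suffice. This is the count Rosenfeld et al. obtain for linear mixing, and here it holds for every injective mixing.

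## 5 Conclusion

Equalizing risks can identify a nonlinear causal mechanism from finitely many domains, provided the risks are reweighted score-matching risks. Under our assumptions the problem is convex and its worst-case error is the smallest possible.

The main restrictions are overlapping supports, injective mixing, a known reference domain and admissible interventions. In particular, deterministic interventions are excluded. When $\delta>0$, our guarantee concerns the score in the reference domain and does not bound the risk in arbitrary test domains. The classification result is at the population level, and the high moments it uses may be expensive to estimate.

# Appendices

## A Appendix Overview

Appendix B contains the proofs for real targets, and Appendix C those for classification. Throughout, fix a topological order of the reference graph that lists $\mathrm{ND}$, then $Y$, then the descendants of $Y$. Let $\mathcal F_j$ be generated by the variables preceding $Z_j$. For $j\in\mathrm{Ch}$, both $Y$ and $\mathrm{ND}$ are $\mathcal F_j$-measurable.

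## B Theory for real targets

### B.1 Proof of Lemma 1

A mechanism that does not read $Y$ has score zero. This settles case 2, and case 1 for non-children. For children, it suffices to compute $\mathbb E_1[s_{e,j}\mid\mathcal F_j]$.

*Case 1.* Write $p(z\mid y,w)$ for $p_{1,j}$, letting $w$ collect all the preceding variables other than $Y$. The joint density of $(w,y)$ is a product of mechanisms, so it is positive and continuous in $y$. Since $\mathbb E_1|s_{1,j}|<\infty$, the function $y\mapsto\int|\partial_yp|\,dz$ is locally integrable for almost every $w$. For such $w$ and all $a<b$, Fubini's theorem gives

$$
\int_a^b\!\!\int\partial_yp\,dz\,dy=\int\big(p(z\mid b,w)-p(z\mid a,w)\big)\,dz=0 .
$$

Hence, almost surely,

$$
\mathbb E_1[s_{1,j}\mid\mathcal F_j]=\int\partial_yp\,dz=0. \tag{4}
$$

*Case 3.* If $\nu_e$ is the new noise density, then $s_{e,j}=-\partial_yh\cdot\nabla\log\nu_e(Z_j-h\mid W)$. This is integrable and odd in $Z_j-h$. Under $P_1$, that variable is symmetric given $\mathcal F_j$, so the conditional mean is zero.

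*Case 4.* If $q_e(u\mid y)$ is the density of $U_j$, then $s_{e,j}=\partial_y\log q_e(U_j\mid Y)$. Its conditional mean is $\int q_1(u\mid Y)\,\partial_y\log q_e(u\mid Y)\,du$, a function of $Y$. When $Y$ is the only parent, take $U_j=Z_j$. ∎

### B.2 Proof of Theorem 1

By (1) and (4),

$$
\xi_e=\sum_j\big(s_{e,j}-\mathbb E_1[s_{e,j}\mid Y]\big).
$$

Admissibility gives $\mathbb E_1[\xi_e\mid Y,\mathrm{ND}]=0$. Since $\psi^*$ is a function of $Y$ and $\mathrm{ND}$, we have $\langle\psi^*,\xi_e\rangle=0$. For affine $\lambda$ it follows that

$$
\|\bar\psi_\lambda-\psi^*\|^2=\lambda^\top G\lambda,\qquad
\|\bar\psi_\lambda\|^2=\|\psi^*\|^2+\lambda^\top G\lambda . \tag{5}
$$

*Parts (a) and (b).* Allow $\lambda_{\min}=-\infty$. The set $T=\{\bar\psi_\lambda:\lambda\in\Lambda\}$ is a polytope or a finite-dimensional affine space. It has a unique point $\hat\psi$ of smallest norm, and $\langle\hat\psi,u\rangle\ge\|\hat\psi\|^2$ for all $u\in T$. The objective is

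$$
F(\psi)=\|\psi\|^2+\sup_{u\in T}\big(-2\langle\psi,u\rangle\big),
$$

which is strongly convex. We have $F(\hat\psi)=-\|\hat\psi\|^2$, while choosing $u=\hat\psi$ gives

$$
F(\psi)\ge\|\psi-\hat\psi\|^2-\|\hat\psi\|^2 .
$$

So $\hat\psi$ is the unique minimizer, and (5) gives its error. When $\lambda_{\min}=-\infty$, $F$ is the common risk if the risks are equal and $+\infty$ otherwise. Minimizing $F$ then means satisfying REx.

*Part (c).* Differences of risks are linear in $\psi$, so their variance is convex and the objective is strongly convex. Let $\tau=m^2/(4\beta)$. Completing the square gives

$$
\tfrac1m\mathcal R_{\text{V-REx}}(\psi)=\max_{\lambda\text{ affine}}H(\psi,\lambda),\qquad
H(\psi,\lambda)=\|\psi\|^2-2\langle\psi,\bar\psi_\lambda\rangle-\tau\big\|\lambda-\tfrac1m\mathbf 1\big\|_2^2 .
$$

Let $\hat\lambda$ minimize $\|\bar\psi_\lambda\|^2+\tau\|\lambda\|_2^2$ over affine weights. Its first-order condition is also that of the concave problem $\max_\lambda H(\bar\psi_{\hat\lambda},\lambda)$. Moreover, $\bar\psi_{\hat\lambda}$ minimizes $H(\cdot,\hat\lambda)$. The pair is thus a saddle point, and $\bar\psi_{\hat\lambda}$ minimizes V-REx. By (5), $\hat\lambda$ also minimizes $\lambda^\top G\lambda+\tau\|\lambda\|_2^2$, which gives the bound. ∎

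### B.3 Proof of Theorem 2

The upper bound is Theorem 1(a). For the lower bound, choose $w_1,\dots,w_m\in\mathbb R^k$ with Gram matrix $G$. Fix $J>0$ and let $v_e=(\sqrt J,w_e)$, with coordinates indexed by $0,\dots,k$. Let $u(y)=(\cos y,\sin y)$.

**The latent model.** Draw $Y\sim\mathcal N(0,1)$. Given $Y=y$, draw independent vectors

$$
Z_j\sim\mathcal N\big(v_{ej}\,u(y),\ \mathrm{Id}_2\big),\qquad j=0,\dots,k.
$$

The law of $(Z_0,Y)$ does not depend on $e$. We may therefore take $Z_0$ as the parent of $Y$ and $Z_1,\dots,Z_k$ as its children. Since $|u|=1$,

$$
f_Y(y\mid z_0)\propto e^{-y^2/2+\sqrt J\,z_0\cdot u(y)},\qquad
\psi^*=-y+\sqrt J\,z_0\cdot u'(y),\qquad
s_{e,j}=w_{ej}\,z_j\cdot u'(y)\quad(j\ge1).
$$

The unit vector $u'$ is orthogonal to $u$. So, given $Y$, the variables $Z_j\cdot u'(Y)$ are independent standard normals, and those with $j\ge1$ are also independent of $Z_0$. All mechanisms are therefore centered, and $\langle\xi_e,\xi_{e'}\rangle=w_e\cdot w_{e'}=G_{ee'}$.

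**Two mixings.** Let $V$ be the linear span of the $v_e$. Let $O$ be the orthogonal map that fixes $V$ and negates $V^\perp$. Compare the models $X=Z$ and $X=OZ$, where $O$ acts on the index $j$. Both belong to $\mathcal M(G)$. Since $Ov_e=v_e$ and the noise is isotropic, they have identical training distributions.

Let $b=(1,0,\dots,0)$. As functions of $(x,y)$, the two causal scores differ by $\sqrt J\sum_j(b-Ob)_j\,x_j\cdot u'(y)$. This difference has squared norm $4J\,\mathrm{dist}(b,V)^2$. A method returns the same function in both models, so in one of them its error is at least $J\,\mathrm{dist}(b,V)^2$.

**The distance.** We have

$$
J\,\mathrm{dist}(b,V)^2=\min_{\mu\in\mathbb R^m}\Big\|\sqrt J\,b-\sum_e\mu_ev_e\Big\|_2^2=\min_{\mu\in\mathbb R^m}\big\{J(1-\mathbf 1^\top\mu)^2+\mu^\top G\mu\big\}.
$$

If $\mathbf 1^\top\mu=\theta$, then $\mu^\top G\mu\ge\theta^2\delta$. The right side is therefore at least

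$$
\min_\theta\{J(1-\theta)^2+\theta^2\delta\}=\frac{J\delta}{J+\delta}.
$$

Let $J\to\infty$. ∎

### B.4 Proof of Proposition 1

For all $e,e'$ we have $|\langle\tilde\psi_e,\tilde\psi_{e'}\rangle-\langle\bar\psi_e,\bar\psi_{e'}\rangle|\le\eta(2B+\eta)$. The products $\tilde\psi_e\tilde\psi_{e'}$ lie in $[-B^2,B^2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ each empirical inner product is within $\epsilon$ of $\langle\bar\psi_e,\bar\psi_{e'}\rangle$.

Every $\lambda\in\Lambda$ has $\|\lambda\|_1\le L$. On this event the empirical objective is thus within $L^2\epsilon$ of $\|\bar\psi_\lambda\|^2$ throughout $\Lambda$. By (5), $\|\bar\psi_{\hat\lambda}-\psi^*\|^2\le\delta_\Lambda+2L^2\epsilon$. Finally, $\|\tilde\psi_{\hat\lambda}-\bar\psi_{\hat\lambda}\|\le L\eta$. ∎

### B.5 Proof of Corollary 1

By (3), $s_{e,j}=\kappa_{ej}s_{1,j}$ for $j\in\mathrm{Ch}$. By (4), these scores are centered, so $\bar\psi_e=\psi_e$. If child $i$ precedes child $j$, then $s_{1,i}$ is $\mathcal F_j$-measurable, and (4) gives $\langle s_{1,i},s_{1,j}\rangle=0$. Hence $G=K\,\mathrm{diag}(I_j)\,K^\top$, which gives the formula for $\delta$.

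*(a)* If $K$ is spanning, then $\delta=0$ and the chosen weights satisfy $\sum_e\lambda_e\psi_e=\psi^*$ almost everywhere. Integrating in $y$ gives the product formula. If $K$ is not spanning, then $\delta>0$ for any positive values $I_j$. The construction of B.3 with $w_{ej}=\kappa_{ej}\sqrt{I_j}$ gives two models with design $K$, identical data and different mechanisms. In these models $\kappa_{ej}=0$ is a randomization and $\kappa_{ej}=1$ leaves the child untouched.

*(b)* Let $\mu_j$ be the weight of the domain that randomizes child $j$. Then $(K^\top\lambda)_j=1-\mu_j$. This vanishes when all $\mu_j=1$ and $\lambda_1=1-c$. Nonnegative weights force $\sum_j\mu_j\le1$. For equal $I_j$, convexity shows that the optimum is then $\mu_j=1/c$.

*(c)* If $m\le c$, the rows are linearly independent for almost every choice, so $K^\top\lambda=0$ forces $\lambda=0$. If $m\ge c+1$, they affinely span $\mathbb R^c$ for almost every choice.

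*(d)* Let $n=m-1$, and let $A\in\{0,1\}^{n\times c}$ record which children are randomized. Then $K^\top\lambda=\mathbf 1-A^\top\mu$, where $\mu=(\lambda_2,\dots,\lambda_m)$ is unconstrained. Take $\mu=\theta\mathbf 1$ and let $N\sim\mathrm{Binomial}(n,\pi)$. Then

$$
\mathbb E\,\delta\le I\min_\theta\mathbb E(1-\theta N)^2=I\Big(1-\frac{(\mathbb EN)^2}{\mathbb EN^2}\Big)=\frac{1-\pi}{1-\pi+n\pi}\,I .
$$

The second bound is trivial if $n<c$. Otherwise, note that $\delta=0$ when $A$ has linearly independent columns. We use the observation of Odlyzko (1988) that a vector in a subspace of dimension at most $j-1$ is determined by some fixed $j-1$ of its coordinates. Column $j$ thus lies in the span of the earlier columns with probability at most $r^{n-j+1}$. Summing over $j\le c$ gives at most $r^{m-c}/(1-r)$. ∎

### B.6 Proof of Theorem 3

Equation (1) becomes $\psi_e=\alpha_e\psi^*+\sum_js_{e,j}$. Centering gives $\mathbb E_1[Ys_{e,j}]=0$.

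By Cauchy–Schwarz, $\mathbb E_1|Y\psi^*|<\infty$. So for almost every value of the parents, $(yf_Y)'=f_Y+yf_Y'$ is integrable in $y$. Then $yf_Y$ has limits at $\pm\infty$, and they vanish because $f_Y$ is integrable. Hence $\int yf_Y'\,dy=-1$, and $\mathbb E_1[Y\psi_e]=-\alpha_e$.

Now $\xi_e=\alpha_e^{-1}\sum_js_{e,j}$ is orthogonal to $\psi^*$. So (5) holds and the rest of B.2 applies.

For the lower bound, modify B.3 by taking $Y\sim\mathcal N(0,1/\alpha_e)$ and $v_e=\alpha_e(\sqrt J,w_e)$. The mechanism of $Y$ given $Z_0$ is then proportional to $f_Y^{\alpha_e}$. The marginal of $Z_0$ changes, but as a mechanism it does not read $Y$. The reference distribution, the $\xi_e$ and the subspace $V$ are unchanged, so the same bound follows. ∎

## C Theory for classification

### C.1 Powers of a likelihood ratio

**Lemma 2.** *Let $p,q$ be positive probability densities and let $\phi(s)=\int p\,(p/q)^s\in(0,\infty]$.*

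*(i) If $s\notin[-1,0]$, then $\phi(s)\ge1$, with equality only if $p=q$ almost everywhere.*

*(ii) If $\mathrm{TV}(p,q)\in[\gamma,1-\gamma]$, then $\phi(s)\ge\gamma\,e^{2\gamma^2(|s|-1)}$ for all real $s$.*

*Proof.* For $s>0$, Jensen's inequality gives $\phi(s)\ge e^{s\,\mathrm{KL}(p\|q)}$. For $s<-1$, it gives

$$
\phi(s)=\int q\,(q/p)^{|s|-1}\ge e^{(|s|-1)\mathrm{KL}(q\|p)} .
$$

This proves (i). With Pinsker's inequality it also proves (ii) outside $[-1,0]$. For $s\in[-1,0]$,

$$
\phi(s)=\int p^{1-|s|}q^{|s|}\ge\int\min(p,q)\ge\gamma .\qquad∎
$$

### C.2 Proof of Theorem 4

Fix labels $y\ne y'$. Let $a$ be the log-odds of $y$ against $y'$ under $f_Y$. For $j\in\mathrm{Ch}$, with other parents $W$, let

$$
b_j=\log\frac{p_{1,j}(Z_j\mid y,W)}{p_{1,j}(Z_j\mid y',W)} .
$$

By the factorization of $P_e$ and (3), the log-odds in domain $e$ are $a+\sum_j\kappa_{ej}b_j$. For affine $\lambda$ and $\omega=K^\top\lambda$, this gives

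$$
\log\frac{f_\lambda(y\mid X)}{f_\lambda(y'\mid X)}=a+\sum_{j\in\mathrm{Ch}}\omega_jb_j . \tag{6}
$$

In particular, $f_\lambda=f_Y$ when $\omega=0$.

Number the children $1,\dots,c$ in topological order, and write $\mathbb E$ for $\mathbb E_1[\,\cdot\mid Y=y]$. Define

$$
Q_j=\exp\Big(ta+t\sum_{i\le j}\omega_ib_i\Big),\qquad j=0,\dots,c.
$$

The pair $(y,y')$ contributes $\log\mathbb EQ_0$ to $M_t(f_Y)$, which is finite by assumption, and $\log\mathbb EQ_c$ to $M_t(f_\lambda)$. The variable $Q_{j-1}$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$ and $Y=y$, the child $Z_j$ has density $p_{1,j}(\cdot\mid y,W)$. By Tonelli's theorem,

$$
\mathbb EQ_j=\mathbb E\big[Q_{j-1}\,\phi_j(t\omega_j)\big], \tag{7}
$$

where $\phi_j$ is the function of Lemma 2 for $p=p_{1,j}(\cdot\mid y,W)$ and $q=p_{1,j}(\cdot\mid y',W)$.

*(a)* Take $t$ large enough that $t|\omega_j|>1$ whenever $\omega_j\ne0$. By Lemma 2(i) and $\phi_j(0)=1$, the sequence $\mathbb EQ_j$ is nondecreasing. This holds for every pair of labels, so $M_t(f_\lambda)\ge M_t(f_Y)$.

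Suppose equality holds. Then, for every pair, all the $\mathbb EQ_j$ are equal and finite. Since $Q_{j-1}>0$, (7) forces $\phi_j(t\omega_j)=1$ almost surely. By Lemma 2(i), $b_j=0$ almost surely whenever $\omega_j\ne0$. All densities are positive, so (6) gives $f_\lambda=f_Y$ almost everywhere.

Two distinct predictors cannot each have strictly smaller $M_t$ than the other for all large $t$. This property therefore singles out $f_Y$, using only the training distributions.

*(b)* By Lemma 2(ii) and (7), every pair satisfies

$$
\log\mathbb EQ_c-\log\mathbb EQ_0\ \ge\ c\log\gamma+2\gamma^2\big(t\|\omega\|_1-c\big).
$$

Since $f_Y$ is among the candidates, $M_t(f_{\lambda_t})\le M_t(f_Y)+1$. The right side is therefore at most 1 for $\omega=K^\top\lambda_t$. Using $c\ge1$, $\gamma\le1/2$ and $1+\log(1/\gamma)\le1/\gamma$, we get

$$
t\|\omega\|_1\le c+\frac{1+c\log(1/\gamma)}{2\gamma^2}\le\frac{c}{8\gamma^3}+\frac{c}{2\gamma^3}\le\frac c{\gamma^3}.
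$$

Pointwise convergence follows from (6).

*(c)* Let $Y$ be uniform on $\{\pm1\}$. In domain $e$, let $Z\sim\mathcal N(Yv_e,\mathrm{Id}_{c+1})$ given $Y$, where $v_e=(1,\kappa_{e1},\dots,\kappa_{ec})$. As in B.3, regard $Z_0$ as the parent of $Y$. Condition (3) holds with design $K$. The causal log-odds $2Z_0$ have all exponential moments, and the condition in (b) holds with $\gamma=0.3$.

Let $b=(1,0,\dots,0)$. The equation $b=\sum_e\lambda_ev_e$ says exactly that $\lambda$ is affine and $K^\top\lambda=0$. Since $K$ is not spanning, $b$ lies outside $V=\mathrm{span}(v_1,\dots,v_m)$. The reflection $O$ that fixes $V$ and negates $V^\perp$ then has $Ob\ne b$. The models $X=Z$ and $X=OZ$ have identical training distributions, but their causal log-odds are $2b\cdot x$ and $2(Ob)\cdot x$. ∎
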